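# Minimax Optimality Gap of Model-free False Data Injection Attacks: Constant Targets and Arbitrary Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free false data injection attack steers the output of an unknown stable system toward a target using measurements alone. For an attack signal of dimension $p$, Luo et al. stated an average optimality gap of order $p^2/T$ after $T$ steps. We determine the best possible gap when the objective is strongly convex for every target. For a constant target it is $\Theta(p\log p/T)$. For an arbitrary trajectory of $q$ outputs it is $\Theta\big((p\log(pT)/T)^{2/(q+2)}\big)$, with no restriction on the variation of the trajectory. The upper bounds are attained by deterministic schemes that respect the energy constraint at every step. The lower bounds hold for all randomized schemes and match in $p$, $T$ and the convergence rate of the system, logarithms included. Under plain convexity we obtain $O(p\log(pT)/T)$ for a constant target, and a vanishing gap for every trajectory.

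## I. Introduction

To assess the vulnerability of a networked control system, one needs to know how much protection comes from keeping its model secret. In a false data injection (FDI) attack, this protection can be measured by the optimality gap: the extra cost paid by an adversary without the model, compared with one who has it.

### A. Motivation

Luo, Fang, He, Zhao and Paccagnan [1] posed model-free FDI as a feedback optimization problem. Their Theorem 1 states an average gap with leading term $O(\mu p^2/T)$, where $\mu$ is the convergence rate of the system. Three issues remain.

First, the rate needs a proof. The estimate derived in [1, Appendix D] contains the terms $194M^2p^2+2M\delta$, which do not decay with $T$ and are absent from the statement. That argument also uses convexity of the objective, which is not among the assumptions.

Second, no lower bound shows whether the factor $p^2$ is needed.

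Third, the stated goal is to follow a trajectory, but the analysis takes no account of the motion of the target.

### B. Contributions

Table I summarizes the results for fixed $\mu$ and $q$.

**Table I. Average optimality gap**

| Convexity of the objective | Target | Gap | Result |
|---|---|---|---|
| Used, not specified | Constant in the formulation | $O(p^2/T)$, stated | [1] |
| Strong, for every target | Constant | $\Theta(p\log p/T)$ | Theorems 1, 3 |
| Strong, for every target | Arbitrary | $\Theta\big((p\log(pT)/T)^{2/(q+2)}\big)$ | Theorems 2, 3 |
| Plain, for every target | Constant | $O(p\log(pT)/T)$ | Theorem 1 |
| Plain, for the given target | Constant | $O(p^{3/2}\log(pT)/T)$ | Proposition 1 |

- For a constant target, we reduce the dependence on $p$ from quadratic to nearly linear. The scheme needs neither the horizon nor the strong convexity margin.
- We show that the gap vanishes for every trajectory, including those whose path length grows linearly in $T$. The exponent depends on the output dimension $q$ and not on $p$.
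- We prove matching lower bounds. The key construction is a stable system whose transients hide all new steady-state information until the input has been nearly still for a logarithmic number of steps. It also shows that no scheme achieves the rate $1/T$ for all moving targets.

### C. Paper organization

Section II discusses earlier work and Section III sets up the problem. Sections IV and V treat constant and moving targets. Section VI gives the lower bounds. Section VII considers weaker assumptions and limitations, and Section VIII concludes. Proofs are in the Appendix.

## II. Related works

Earlier work falls into two groups: feedback optimization of dynamical systems, and static optimization from function values.

In the first group, the scheme of [1] combines the residual gradient estimate of Zhang et al. [2] with the closed-loop analysis of He et al. [3]. Mehrnoosh and Bianchin [4] use two-point estimates. Time-varying problems are studied in [5]–[7], with guarantees that depend on how much the problem varies. Those works allow unknown drift. Here the target is known and the output is measured, which lets us remove that dependence. Pai et al. [8] obtain dynamic regret bounds for tracking when the unknown system has a Koopman linear embedding, a structure we do not assume.

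In the second group, our update is a prox-linear step, as analyzed by Drusvyatskiy and Paquette [9]. Davar and Grapiglia [10] use finite-difference Jacobians for composite objectives. Warm starts along a parameter grid are standard [11], and Pan et al. [12] study how many stored solutions a parametric convex program requires. In our problem every evaluation must pass through the dynamics and is charged against the current target.

Gupta et al. [13] and Sakaue [14] give cutting-plane methods with regret $O(\sqrt p)$, on which Proposition 1 rests. Zhang et al. [15] and Kerger [16] prove lower bounds for exact function values. Our lower bound tracks a posterior mean, as [15] does, and uses independent local bumps, as in nonparametric bandits [17]. To our knowledge, the masking by transients and the two minimax rates are new.

## III. Problem formulation

### A. System dynamic model & adversary model

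As in [1], the attacked system is

$$x_{k+1}=f(x_k,u)+\Gamma\theta_k,\qquad y_k=g(x_k).\tag{1}$$

Here $x_k\in\mathbb R^n$ is the state, $y_k\in\mathbb R^q$ is the output, $\theta_k\in\mathbb R^p$ is the injected signal, and $\Gamma$ consists of $p$ columns of the identity. The nominal input $u$ is constant, or is a static feedback absorbed into $f$.

**Assumption 1.** There are $\rho\in(0,1)$ and an $M_x$-Lipschitz map $x_{ss}$ such that, for all $x$ and $\theta$,

$$\|f(x,u)+\Gamma\theta-x_{ss}(\theta)\|\le\rho\|x-x_{ss}(\theta)\|.\tag{2}$$

The map $g$ is $M_g$-Lipschitz, the steady-state output $h=g\circ x_{ss}$ is $M$-Lipschitz, and $\|x_1-x_{ss}(0)\|\le M_x$.

**Remark 1.** The Lyapunov conditions used in [1, Lemma 3] imply (2) with $\rho=\sqrt{\mu/2}$. The requirement $\mu<1$ in [1] thus gives $\rho<1/\sqrt2$, whereas our upper bounds allow every $\rho<1$. The condition on $x_1$ can be met by enlarging $M_x$.

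**Assumption 2.** The injected signal satisfies $\theta_k^{\mathrm T}\theta_k\le R$ for all $k$.

After rescaling $\theta$, we take $R=1$ and write $\mathcal U$ for the unit ball.

### B. Problem formulation

Fix $Q\succ0$ and write $\|\theta\|_Q^2=\theta^{\mathrm T}Q\theta$. The objective and the optimality gap of [1] are

$$\Phi_k(\theta)=\|h(\theta)-\bar y_k\|+\|\theta\|_Q^2,\qquad G_T=\frac1T\sum_{k=1}^T\mathbb E\Big[\Phi_k(\theta_k)-\min_{\mathcal U}\Phi_k\Big].\tag{3}$$

The adversary chooses $\theta_k$ knowing $y_1,\dots,y_k$, the target $\bar y_k$, and the constants in Assumption 1. It does not know $f$, $g$ or $h$.

**Assumption 3.** There is a margin $\gamma\in[0,1]$ such that $\|h(\theta)-\bar y\|+(1-\gamma)\|\theta\|_Q^2$ is convex on $\mathcal U$ for every $\bar y\in\mathbb R^q$.

For $\gamma=0$, this says that the objective is convex whichever target is chosen. Linear systems have $\gamma=1$. We use the notation

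$$S=M+\|Q\|,\quad \kappa=\max\{1,M_xM_g/S\},\quad \tau=\frac1{\log(1/\rho)},\quad \Lambda(z)=1+\tau\log(2\kappa pz).$$

Each $\Phi_k$ is $2S$-Lipschitz on $\mathcal U$, so the gap of one step is at most $4S$. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

## IV. Model-free attack strategy design

In this section the target is constant, $\bar y_k=\bar y$.

### A. Preliminaries

Convexity for every target forces the steady-state map to be smooth. This is an instance of the classical regularity of functions that are both semiconvex and semiconcave [18].

**Lemma 1.** Assumption 3 holds if and only if $\lambda^{\mathrm T}h(\theta)+(1-\gamma)\|\theta\|_Q^2$ is convex on $\mathcal U$ for all $\|\lambda\|\le1$. In that case $h$ is differentiable at every interior point $w$ of $\mathcal U$, and

$$\|h(\theta)-h(w)-Dh(w)(\theta-w)\|\le(1-\gamma)\|\theta-w\|_Q^2\qquad(\theta\in\mathcal U).\tag{4}$$

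In particular, every $C^2$ steady-state map satisfies Assumption 3 with $\gamma=1/2$ once $Q$ is large enough.

We also use the standard growth inequality. If $F-a\|\cdot\|_Q^2$ is convex and $\theta^\circ$ minimizes $F$ on $\mathcal U$, then

$$F(\theta)-F(\theta^\circ)\ge a\|\theta-\theta^\circ\|_Q^2\qquad(\theta\in\mathcal U).\tag{5}$$

### B. Attack strategy design

A *round* takes a point $w\in\mathcal U$, a precision $\eta\in(0,1]$ and a convex 1-Lipschitz function $\varphi:\mathbb R^q\to\mathbb R$. Set

$$\delta=\frac{\eta}{11\sqrt p},\qquad w'=(1-\delta)w,\qquad m(\eta)=\Big\lceil\tau\log\frac{484\kappa p}{\eta^2}\Big\rceil.$$

**Step 1: Probe the system.** Inject $w',w'+\delta e_1,\dots,w'+\delta e_p$ in turn, each for $m(\eta)$ steps. All these points lie in $\mathcal U$. Let $\hat y_0,\dots,\hat y_p$ be the outputs at the ends of the holds.

**Step 2: Form the local model.** Let $\hat D$ have columns $(\hat y_i-\hat y_0)/\delta$, and put

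$$\hat h(\theta)=\hat y_0+\hat D(\theta-w'),\qquad \hat\Phi^\varphi(\theta)=\varphi(\hat h(\theta))+\|\theta\|_Q^2+\|\theta-w\|_Q^2.$$

**Step 3: Update the solution.** Solve the convex program $w^+=\arg\min_{\mathcal U}\hat\Phi^\varphi$.

The attack starts from $w_1=0$. Round $t$ uses $w=w_t$, $\eta=t^{-3}$ and $\varphi(y)=\|y-\bar y\|$, and sets $w_{t+1}=w^+$.

### C. Performance analysis

In the next two lemmas, Assumptions 1–3 hold and rounds are run consecutively from time 1.

**Lemma 2.** In every round, $\|\hat h(\theta)-h(\theta)\|\le(1-\gamma)\|\theta-w\|_Q^2+S\eta$ for all $\theta\in\mathcal U$.

**Lemma 3.** Let $\Phi^\varphi=\varphi\circ h+\|\cdot\|_Q^2$. For all $\theta\in\mathcal U$,

$$-S\eta\le\hat\Phi^\varphi(\theta)-\Phi^\varphi(\theta)\le(2-\gamma)\|\theta-w\|_Q^2+S\eta,\tag{6}$$

$$\Phi^\varphi(w^+)-\Phi^\varphi(\theta)\le(2-\gamma)\|w-\theta\|_Q^2-2\|w^+-\theta\|_Q^2+2S\eta.\tag{7}$$

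Lemmas 1–3 are proved in Appendices A–C. Inequality (7) telescopes, so the gaps of the points $w_t$ have a sum bounded independently of $p$ and $T$.

**Theorem 1.** Under Assumptions 1–3, for every constant target and every $T\ge1$, the attack above satisfies

$$G_T\le CS\,\frac{p\,\Lambda(\min\{T,1/\gamma\})}{T},$$

where $1/\gamma=\infty$ if $\gamma=0$.

*Proof.* See Appendix D.

The bound counts every time step, including those spent waiting for transients to decay.

## V. Effects of a moving target on model-free attack design

### A. Problem reformulation

Let $\gamma>0$ be known, and put $\nu=\gamma\lambda_{\min}(Q)/S\le\gamma$. For $\lambda$ in the unit ball of $\mathbb R^q$, define

$$\theta(\lambda)=\arg\min_{\theta\in\mathcal U}\ \lambda^{\mathrm T}h(\theta)+\|\theta\|_Q^2.$$

**Lemma 4.** For every target in $\mathbb R^q$, the minimizer of the objective is $\theta(\lambda)$ for some $\|\lambda\|\le1$. Moreover,

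$$\|\theta(\lambda)-\theta(\lambda')\|_Q^2\le\frac{S}{4\nu^2}\|\lambda-\lambda'\|^2.\tag{8}$$

The proof is in Appendix E. All optimal signals therefore lie in one $q$-parameter family, and it suffices to learn $h$ near that family.

### B. Attack strategy design with a moving target

Given $T$, put $\chi=\min\{1,p\Lambda(T)/T\}$ and $\sigma=\chi^{1/(q+2)}$. Let $\mathcal N$ be the set of points of $\sigma\mathbb Z^q$ in the unit ball. Give each nonzero node a parent by moving one nonzero coordinate a distance $\sigma$ toward zero. All rounds use $\eta=\sigma^2$.

**Step 1: Locate the family.** Put $w_0=0$ and visit the other nodes, parents first. At node $\lambda$, start from the parent's point and run $\lceil5/\gamma\rceil$ rounds with $\varphi(y)=\lambda^{\mathrm T}y$. Call the result $w_\lambda$.

**Step 2: Store local models.** Run one more round at each $w_\lambda$ and keep its affine model $\hat h_\lambda$.

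**Step 3: Follow the target.** At each remaining time, inject a minimizer over $\theta\in\mathcal U$ of

$$\min_{\lambda\in\mathcal N}\Big\{\|\hat h_\lambda(\theta)-\bar y_k\|+\|\theta\|_Q^2+\|\theta-w_\lambda\|_Q^2\Big\}.\tag{9}$$

### C. Optimality with an arbitrary trajectory

**Theorem 2.** Under Assumptions 1–3 with $\gamma>0$, for every sequence $\bar y_1,\dots,\bar y_T\in\mathbb R^q$, this attack satisfies

$$G_T\le\frac{C_qS}{\nu^2}\,\min\Big\{1,\frac{p\,\Lambda(T)}{T}\Big\}^{2/(q+2)}.$$

*Proof.* See Appendix F.

**Remark 2.** The gap also vanishes when $\gamma=0$. Multiply all outputs and targets by $1-s$, where $0<s<1$. The new problem has margin $s$. Its objective differs from $\Phi_k$ by $s\|h-\bar y_k\|$, which varies by at most $2sS$ over $\mathcal U$. Theorem 2 with $s=\frac12\chi^{2/(3q+6)}$ gives

$$G_T\le C_qS\,\big(S/\lambda_{\min}(Q)\big)^2\,\chi^{2/(3q+6)}.$$

## VI. Fundamental limits of model-free attacks

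For $\mu\in(0,1)$, let $\mathcal C_\mu$ be the class of systems (1), of any state dimension, that satisfy Assumptions 1 and 3 with

$$\rho=\sqrt{\mu/2},\quad M=M_x=2,\quad M_g=32/\mu,\quad Q=I/2,\quad\gamma=1/2.$$

These systems satisfy the Lyapunov conditions of [1] with rate $\mu$, using $V=\|x-x_{ss}(\theta)\|^2$. Put $b=\rho/4$ and $\theta_0=0$, and define

$$B_k=\tfrac12\max_{1\le i\le k}b^{\,i-1}\|\theta_k-\theta_{k-i}\|.$$

The next lemma, proved in Appendix G, realizes any causal output error of size $B_k$ as a transient.

**Lemma 5.** Let $h:\mathbb R^p\to\mathbb R^q$ be 2-Lipschitz. For $k\le T$, let $z_k(\theta_1,\dots,\theta_k)$ be Borel maps with $\|z_k\|\le B_k$. Then there is a deterministic time-invariant system (1) that satisfies Assumption 1 with the constants of $\mathcal C_\mu$, has steady-state output $h$, and produces

$$y_1=y_2=h(0),\qquad y_{k+2}=h(\theta_k)+z_k\quad(1\le k\le T).$$

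**Theorem 3.** Let $\mu\in(0,1)$, $p\ge2q$ and $T\ge1$. Consider any randomized attack that obeys Assumption 2. It may know the whole trajectory in advance.

(a) For some constant target and some system in $\mathcal C_\mu$,

$$G_T\ge c\,\min\Big\{1,\frac{p\,(1+\tau\log(2p))}{T}\Big\}.$$

(b) For every $\omega\in(0,1]$, there are a trajectory with $\|\bar y_k\|\le1$ and $\|\bar y_{k+1}-\bar y_k\|\le\omega$, and a system in $\mathcal C_\mu$, such that

$$G_T\ge c_{q,\omega}\,\min\Big\{1,\frac{p\,(1+\tau\log(2pT))}{T}\Big\}^{2/(q+2)}.$$

*Proof.* See Appendix H.

On $\mathcal C_\mu$ we have $S=5/2$, $\nu=1/10$, $\tau=2/\log(2/\mu)<3$ and $\tau\log\kappa\le C$. Theorems 1 and 2, together with $G_T\le4S$, therefore match (a) and (b) up to factors independent of $p$, $T$ and $\mu$.

## VII. Discussion

Convexity might be known only for the one target in use. Lemma 1 is then unavailable, but the cutting-plane method of [13], [14] still improves on $p^2$.

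**Proposition 1.** Suppose that Assumptions 1 and 2 hold, the target is constant, and the objective is convex for that target. Given $T$, there is a randomized attack with $G_T\le CSp^{3/2}\Lambda(T)/T$.

The proof is in Appendix I. The exponent $3/2$ cannot be lowered in this larger class. For large $p$, finding a $p^{-1/2}$-minimizer of an $O(1)$-Lipschitz convex function $F$ on $\mathcal U$ with probability $1/2$ takes $\Omega(p^2/\log p)$ exact values [15]. Up to an additive constant, $F$ is the objective of the system $x_{k+1}=\theta_k$ with $g=F-\|\cdot\|_Q^2$ on $\mathcal U$ and a sufficiently negative scalar target. Markov's inequality, applied to a uniformly chosen $\theta_k$, gives $TG_T=\Omega(p^{3/2}/\log p)$ for some $T$ of order $p^2/\log p$.

The results have the following limitations.

- For $\gamma=0$, we do not know whether the factor $\log T$ in Theorem 1 is necessary, and the exponent in Remark 2 is not claimed to be optimal.
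- The systems in Theorem 3 have a large state dimension and a discontinuous $f$. The assumptions of [1] permit this, but narrower classes may admit faster attacks.
- As in [1], the criterion (3) is a steady-state cost. It does not include the lag of the physical output behind a fast target.
- Noise and detectors are not treated.

## VIII. Conclusion

We determined the minimax optimality gap of model-free FDI attacks whose objective is strongly convex for every target. For a constant target and fixed $\mu$, ignorance of the model costs $\Theta(p\log p)$ in total. For arbitrary trajectories the average cost still vanishes, with exponent $2/(q+2)$. In both cases, the logarithmic factor is the time needed to separate steady-state information from transients.

## IX. Appendix

### A. Proof of Lemma 1

For a unit vector $\lambda$, we have $\|h(\theta)+s\lambda\|-s\to\lambda^{\mathrm T}h(\theta)$ as $s\to\infty$. Pointwise limits preserve convexity, so Assumption 3 gives the claim for unit $\lambda$. Convex combinations give it for $\|\lambda\|\le1$. The converse follows from $\|h-\bar y\|=\max_{\|\lambda\|\le1}\lambda^{\mathrm T}(h-\bar y)$.

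The functions $F_\pm=\pm\lambda^{\mathrm T}h+(1-\gamma)\|\cdot\|_Q^2$ are convex and have a differentiable sum. At an interior point their subdifferentials are nonempty and add up to a singleton, so both functions are differentiable there. Hence so is $h$. The gradient inequality for $F_-$ reads

$$\lambda^{\mathrm T}\big(h(\theta)-h(w)-Dh(w)(\theta-w)\big)\le(1-\gamma)\|\theta-w\|_Q^2.$$

Maximizing over $\lambda$ gives (4). ∎

### B. Proof of Lemma 2

Consider consecutive holds whose lengths $m$ satisfy $\rho^m\le1/2$. We claim that each starts with $\|x-x_{ss}(\theta)\|\le4M_x$ for all $\theta\in\mathcal U$. This is true at time 1. A hold ends within $2M_x$ of its own equilibrium by (2), and any two equilibria are within $2M_x$, so the claim follows by induction. The output at the end of a hold at $\theta$ therefore satisfies

$$\|\hat y-h(\theta)\|\le4M_xM_g\rho^m\le4\kappa S\rho^m.\tag{10}$$

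For $m=m(\eta)$ we have $\rho^m\le1/2$, and the right side of (10) is at most $S\delta^2$.

By (4), each column of $\hat D-Dh(w')$ has norm at most $S\delta+2S\delta$. Thus $\|\hat D-Dh(w')\|\le3\sqrt pS\delta$. Applying (4) at $w'$ gives

$$\|\hat h(\theta)-h(\theta)\|\le(1-\gamma)\|\theta-w'\|_Q^2+S\delta^2+6\sqrt pS\delta.$$

Finally, $\|\theta-w'\|_Q^2-\|\theta-w\|_Q^2=(w-w')^{\mathrm T}Q(2\theta-w-w')\le4S\delta$. The error terms total at most $11\sqrt pS\delta=S\eta$. ∎

### C. Proof of Lemma 3

Inequality (6) follows from Lemma 2 because $\varphi$ is 1-Lipschitz. The function $\hat\Phi^\varphi-2\|\cdot\|_Q^2$ is convex, so (5) gives

$$\hat\Phi^\varphi(w^+)\le\hat\Phi^\varphi(\theta)-2\|w^+-\theta\|_Q^2.$$

Apply the lower bound in (6) at $w^+$ and the upper bound at $\theta$ to obtain (7). ∎

### D. Proof of Theorem 1

Let $\theta^*$ minimize the objective $\Phi$. Put $\Delta_t=\Phi(w_t)-\Phi(\theta^*)$ and $D_t=\|w_t-\theta^*\|_Q^2$, so that $\Delta_1\le2S$ and $D_1\le S$. By (7),

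$$\Delta_{t+1}\le(2-\gamma)D_t-2D_{t+1}+2St^{-3}.$$

The weights $a_t=1+\gamma t/2$ satisfy $(2-\gamma)a_t\le2a_{t-1}$. Multiplying by $a_t$ and summing yields

$$\sum_{t\ge1}a_t\Delta_{t+1}\le2D_1+2S\sum_{t\ge1}a_tt^{-3}\le7S.$$

In particular, $\sum_t\Delta_t\le9S$. If $\gamma>0$, then $t+1\le4a_t/\gamma$, so $\log(t+1)\le(1+\log(4/\gamma))a_t$. Hence

$$\sum_{t\le T}\Delta_t\log t\le7S\min\{\log T,\,1+\log(4/\gamma)\}.$$

Every input of round $t$ is within $2\delta$ of $w_t$, so its gap is at most $\Delta_t+St^{-3}$. At most $T$ rounds start by time $T$. Therefore

$$TG_T\le(p+1)\sum_{t\le T}\big(1+\tau\log(484\kappa p)+6\tau\log t\big)\big(\Delta_t+St^{-3}\big)\le CSp\,\Lambda(\min\{T,1/\gamma\}).\qquad∎$$

### E. Proof of Lemma 4

By Lemma 1, the function $\lambda^{\mathrm T}(h(\theta)-\bar y)+\|\theta\|_Q^2$ is strongly convex in $\theta$. It is affine in $\lambda$, so it has a saddle point $(\theta^*,\lambda^*)$ on the product of the two unit balls. Then $\theta^*$ is the unique minimizer of the objective, and $\theta^*=\theta(\lambda^*)$.

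Let $\theta=\theta(\lambda)$ and $\theta'=\theta(\lambda')$. Adding the two instances of (5) with $a=\gamma$ gives

$$2\gamma\|\theta-\theta'\|_Q^2\le(\lambda-\lambda')^{\mathrm T}\big(h(\theta')-h(\theta)\big)\le\frac{S\|\lambda-\lambda'\|\,\|\theta-\theta'\|_Q}{\sqrt{\lambda_{\min}(Q)}}.$$

Thus $\|\theta-\theta'\|_Q^2\le S\|\lambda-\lambda'\|^2/(4\gamma\nu)$, and (8) follows from $\nu\le\gamma$. ∎

### F. Proof of Theorem 2

Put $E=S\sigma^2/\nu^2$. We first show by induction along the tree that

$$\|w_\lambda-\theta(\lambda)\|_Q^2\le3E\qquad(\lambda\in\mathcal N).\tag{11}$$

At the root, $\theta(0)=0=w_0$. At any other node, let $D$ be the squared $Q$-distance from the current point to $\theta(\lambda)$. By (8) and the induction hypothesis, initially $D\le6E+E/2$. By (7), one round replaces $D$ by at most $(1-\gamma/2)D+S\sigma^2$. After $\lceil5/\gamma\rceil$ rounds,

$$D\le6.5\,e^{-5/2}E+2S\sigma^2/\gamma\le3E.$$

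Now consider a time $k$ in Step 3. By Lemma 4, the minimizer of $\Phi_k$ is $\theta^*=\theta(\lambda^*)$ for some $\|\lambda^*\|\le1$. Rounding the coordinates of $\lambda^*$ toward zero gives a node $\lambda$ within distance $\sqrt q\,\sigma$. By (8) and (11), $\|\theta^*-w_\lambda\|_Q^2\le(q/2+6)E$.

Lemma 2 does not involve $\varphi$, so (6) holds for every stored model with $\varphi(y)=\|y-\bar y_k\|$. Compare the minimum in (9) with its value at $(\theta^*,\lambda)$. This gives

$$\Phi_k(\theta_k)-\Phi_k(\theta^*)\le2\|\theta^*-w_\lambda\|_Q^2+2S\sigma^2\le(q+14)E.$$

It remains to count Steps 1 and 2. We have $|\mathcal N|\le(3/\sigma)^q$. Also $\sigma^2\ge1/T$, so $m(\sigma^2)\le C\Lambda(T)$. These steps thus last at most $C_q\sigma^{-q}p\Lambda(T)/\gamma$ time steps, each with gap at most $4S$. If $\chi<1$, their contribution to $G_T$ is at most $C_qS\sigma^{-q}\chi/\gamma\le C_qE$. If $\chi=1$, the theorem follows from $G_T\le4S$. ∎

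### G. Proof of Lemma 5

Take the state $x=(s_0,\dots,s_T,o,\zeta)$ with $s_i\in\mathbb R^p$, $o\in\mathbb R^q$ and $\zeta\in\mathbb R$. Define

$$s_0^+=\theta,\quad s_i^+=bs_{i-1}\ (i\ge1),\quad \zeta^+=b\zeta,\quad o^+=b^2\big(h(s_0)+Z(x)\big),\quad g(x)=o/b^2.$$

To define $Z$, suppose that for some $1\le k\le T$ we have $\zeta=b^k$, $s_i=0$ for $i\ge k$, and $s_i/b^i\in\mathcal U$ for $i<k$. Then set $Z(x)=z_k(s_{k-1}/b^{k-1},\dots,s_0)$. Otherwise set $Z(x)=0$.

This system has the form (1), with $\Gamma$ selecting $s_0$. Start it from $s_i=0$, $o=b^2h(0)$, $\zeta=1$. At time $k+1$ we have $\zeta=b^k$, $s_i=b^i\theta_{k-i}$ for $i<k$, and $s_i=0$ otherwise. The outputs are therefore as stated.

Put $x_{ss}(\theta)=(\theta,b\theta,\dots,b^T\theta,b^2h(\theta),0)$. This map is 2-Lipschitz, $g\circ x_{ss}=h$, and $\|x_1-x_{ss}(0)\|=1$. The map $g$ has Lipschitz constant $b^{-2}=32/\mu$.

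For any $x$ and $\theta$, let $d=\|x-x_{ss}(\theta)\|$. Then $\|s_i-b^is_0\|\le2d$ for all $i$, so $\|z_k\|\le B_k$ gives $\|Z(x)\|\le d/b$. Consequently,

$$\|o^+-b^2h(\theta)\|\le2b^2d+bd\le2bd.$$

The other components together deviate from equilibrium by at most $bd$. Hence $\|x^+-x_{ss}(\theta)\|\le\sqrt5\,bd\le\rho d$. ∎

### H. Proof of Theorem 3

We use parameters $\omega\in(0,1]$, $0<r\le\omega/24$, $\beta\in\{1,p^{-1/4}\}$ and an integer $1\le J\le\lceil(\omega/(24r))^q\rceil$. They are chosen at the end.

**The steady-state maps.** In this proof write $\theta=(v,w)\in\mathbb R^q\times\mathbb R^{p'}$, where $p'=p-q\ge p/2$. By a volume argument, the ball of radius $\omega/8$ about $e_1/2\in\mathbb R^q$ contains $3r$-separated points $c_1,\dots,c_J$. Put $c_0=(1-\omega)e_1/2$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. For unit vectors $a_1,\dots,a_J\in\mathbb R^{p'}$, define

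$$\Psi_j(\theta)=\varepsilon r\,\psi\Big(\frac{\|\theta-(c_j,0)\|}{r}\Big)w,\qquad h_a(\theta)=v+e_1\sum_{j=1}^Ja_j^{\mathrm T}\Psi_j(\theta).$$

The supports of the $\Psi_j$ are disjoint and exclude the origin. For a small absolute constant $\varepsilon\le1/4$, we have $\|\Psi_j\|\le r^2$, each $\Psi_j$ is $r$-Lipschitz, and the Hessian of $a_j^{\mathrm T}\Psi_j$ has norm at most $1/2$. So $h_a$ is 2-Lipschitz and $h_a(0)=0$. By Lemma 1, Assumption 3 holds with $Q=I/2$ and $\gamma=1/2$. By (5), for any target with minimizer $\theta^*$,

$$\Phi(\theta)-\Phi(\theta^*)\ge\tfrac14\|\theta-\theta^*\|^2.\tag{12}$$

**The minimizers.** Within distance $r/2$ of $(c_j,0)$, the map $h_a$ is linear: $h_a(\theta)=A\theta=v+\varepsilon r(a_j^{\mathrm T}w)e_1$. Let $\lambda$ solve $AA^{\mathrm T}\lambda=\lambda+\varepsilon^2r^2\lambda_1e_1=c_j$. Then $\lambda$ does not depend on $a$, $\|\lambda\|\le5/8$, and $\lambda_1\ge1/4$. The point

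$$\theta^*=A^{\mathrm T}\lambda=(\lambda,\ \varepsilon r\lambda_1a_j)\tag{13}$$

is at distance less than $r/2$ from $(c_j,0)$ and satisfies $h_a(\theta^*)=c_j$. Near it, the objective for target $c_j$ obeys

$$\Phi(\theta)\ge-\lambda^{\mathrm T}A(\theta-\theta^*)+\tfrac12\|\theta\|^2=\Phi(\theta^*)+\tfrac12\|\theta-\theta^*\|^2.$$

By convexity, $\theta^*$ is the global minimizer. Near $(c_0,0)$ we have $h_a=v$, and the same argument shows that $(c_0,0)$ is the minimizer for target $c_0$. These two minimizers are at least $3\omega/8-r/2\ge\omega/4$ apart.

**An ideal experiment.** Draw the $a_j$ independently and uniformly from the unit sphere. Since $\log(1/b)\le5/\tau$, the integer

$$m=1+\Big\lfloor\frac{\log(1/(2r\beta))}{\log(1/b)}\Big\rfloor$$

satisfies

$$2r\beta\,b^{1-m}\le1,\qquad m\ge\max\Big\{1,\frac\tau5\log\frac1{2r\beta}\Big\}.\tag{14}$$

Call step $k$ *quiet* if $\|\theta_k-\theta_{k-1}\|\le\omega/8$. Let $\ell_k$ be the number of consecutive quiet steps ending at $k$. Call $k$ a *reading* if $\ell_k$ is a positive multiple of $m$.

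Let $N^k$ count the readings up to time $k$, and let $N_j^k$ count those with $\Psi_j(\theta_i)\ne0$. If $N_j^k\le p'/2$, let $V_j^k$ be the span of $\Psi_j(\theta_i)$ over the readings $i\le k$. Otherwise let $V_j^k=\mathbb R^{p'}$. Write $\hat a_j^k$ for the projection of $a_j$ onto $V_j^k$.

In the ideal experiment, the attack receives $y_1=y_2=0$ and $y_{k+2}=h_{\hat a^k}(\theta_k)$. Its gap is still computed with $h_a$.

Let $\mathcal F_k$ be generated by the attack's random seed and all $V_j^i,\hat a_j^i$ with $i\le k$. Then $\theta_{k+1}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the residuals $a_j-\hat a_j^k$ are independent and uniform on centered spheres in $(V_j^k)^\perp$ of squared radius $1-\|\hat a_j^k\|^2$. This follows by induction from rotation invariance. Each step reveals either nothing, or one coordinate of one residual in a direction determined by the past, or one whole residual.

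Revealing one coordinate raises $\|\hat a_j\|^2$ by at most $2/p'$ in conditional expectation. Revealing the whole residual raises it by at most $1\le2N_j^k/p'$. Since the supports are disjoint,

$$\sum_j\mathbb E\|\hat a_j^k\|^2\le\frac{8\,\mathbb EN^k}{p}.\tag{15}$$

By (12) and (13), the expected ideal gap at a time $k$ with target $c_j$, $j\ge1$, is at least

$$\frac{\varepsilon^2r^2}{64}\big(1-\mathbb E\|\hat a_j^{k-1}\|^2\big).\tag{16}$$

**Realizing the experiment.** Let $z_k=h_{\hat a^k}(\theta_k)-h_a(\theta_k)$ if this vector has norm at most $B_k$. Otherwise let $z_k=0$ and say that step $k$ *fails*. For fixed $a$, this is a Borel function of $\theta_1,\dots,\theta_k$. Lemma 5 gives a system in $\mathcal C_\mu$ that agrees with the ideal experiment until the first failure.

At a reading the difference is zero, so readings never fail. Suppose that $k$ is not a reading and $\Psi_j(\theta_k)\ne0$, which holds for at most one $j$. We claim that, for some $1\le i\le\min\{m,k\}$,

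$$\operatorname{dist}\big(\Psi_j(\theta_k),V_j^{k-1}\big)\le r\|\theta_k-\theta_{k-i}\|.\tag{17}$$

- If $\ell_k\ge m$, there is a reading at a time $k-i$ with $1\le i<m$. Then $\Psi_j(\theta_{k-i})\in V_j^{k-1}$, and (17) follows because $\Psi_j$ is $r$-Lipschitz.
- If $\ell_k=k<m$, the same argument applies with $i=k$, since $\Psi_j(\theta_0)=0$.
- Otherwise $\ell_k<\min\{m,k\}$ and step $k-\ell_k$ is not quiet. For some $i\in\{\ell_k,\ell_k+1\}$ we then have $\|\theta_k-\theta_{k-i}\|>\omega/16\ge r$. Now (17) follows from $\|\Psi_j\|\le r^2$.

By (14), the right side of (17) is at most $2rb^{1-m}B_k\le B_k/\beta$. The difference defining $z_k$ has norm $|(a_j-\hat a_j^{k-1})^{\mathrm T}\Psi_j(\theta_k)|$. If $\beta=1$, failure is therefore impossible.

For $\beta=p^{-1/4}$ we use the spherical cap bound [19, Lemma 2.2]: a uniform unit vector $\xi\in\mathbb R^d$ satisfies $\mathbb P(|\xi_1|>\beta)\le2e^{-d\beta^2/2}$. A nonzero residual is uniform on a sphere in dimension $d\ge p/4$. So each step fails with probability at most $2e^{-\sqrt p/8}$. One-step gaps are at most 10. Over any horizon $H\le p^4$, the real and ideal expected gaps at each step thus differ by at most

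$$20p^4e^{-\sqrt p/8}.\tag{18}$$

**Part (a).** Take $\omega=1$, $r=1/24$, $J=1$ and the constant target $c_1$. Let $\beta=p^{-1/4}$ if $p\ge p_0$, and $\beta=1$ otherwise, where $p_0$ is a large absolute constant. Then $c(1+\tau\log(2p))\le m\le C\log(2p)$.

For $k\le H=\min\{T,\lceil pm/16\rceil\}$ we have $N^{k-1}\le(k-1)/m\le p/16$. By (15) and (16), each of these steps has expected ideal gap at least $\varepsilon^2r^2/128$. If $p_0$ is large and $p\ge p_0$, then $H\le p^4$ and (18) is less than half of this value. Gaps are nonnegative, so the average of $G_T$ over $a$ is at least $cH/T$. Some $a$ attains this bound, which proves (a).

**Part (b).** Put

$$L=1+\tau\log(2pT),\quad \chi=\min\{1,pL/T\},\quad r=\frac{\omega}{24}\chi^{1/(q+2)},\quad J=\lceil\chi^{-q/(q+2)}\rceil.$$

Let $\beta=p^{-1/4}$ if $p\ge p_0$ and $T\le p^4$, and $\beta=1$ otherwise, where now $p_0=p_0(q,\omega)$. We check that (14) gives $m\ge c_{q,\omega}L$.

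- If $\beta=p^{-1/4}$, then $\log(1/(2r\beta))\ge\log12+\frac14\log p\ge c\log(2pT)$. This constant does not depend on $p_0$.
- If $T>p^4$, then $\chi\le CT^{-1/2}$. Together with $2r\le1/12$, this gives $\log(1/(2r))\ge c_q\log(2pT)$.
- Otherwise $p<p_0$ and $T<p_0^4$, so $L$ is bounded.

At odd times let the target cycle through $c_1,\dots,c_J$, and at even times let it be $c_0$. Consecutive targets are at most $5\omega/8$ apart. Since $p\ge2$, we have $J\le\lceil T/2\rceil$, so each $c_j$ with $j\ge1$ occurs at least $T/(4J)$ times.

Consecutive minimizers are at least $\omega/4$ apart. By (12), a quiet step $k\ge2$ forces the gaps at $k-1$ and $k$ to total at least $\omega^2/512$. A quiet first step has at least this gap by itself, because its minimizer has norm at least $1/4$. There are at least $mN^T$ quiet steps, so the cumulative gap is at least $\omega^2mN^T/1024$.

If $\mathbb EN^T\ge Jp/16$, the expected ideal cumulative gap is therefore at least $c\,\omega^2mJp$.

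If $\mathbb EN^T<Jp/16$, then (15) gives $\sum_j\mathbb E\|\hat a_j^T\|^2\le J/2$. The norms $\|\hat a_j^k\|$ are nondecreasing in $k$. By (16), the expected ideal cumulative gap is at least

$$\frac{T}{4J}\cdot\frac J2\cdot\frac{\varepsilon^2r^2}{64}.$$

Since $pL\ge T\chi$, both bounds are at least $c_{q,\omega}T\chi^{2/(q+2)}$.

When $\beta=p^{-1/4}$, we have $\chi^{2/(q+2)}\ge1/T\ge p^{-4}$, and the constant just obtained is independent of $p_0$. For large $p_0$, the error (18) thus removes at most half of the bound. Choosing an $a$ that attains the average proves (b). ∎

### I. Proof of Proposition 1

We use [14, Theorem 2], with its parameter set to 1. It gives a deterministic rule that chooses $z_t\in\mathcal U$ from arbitrary earlier vectors $g_1,\dots,g_{t-1}$ of norm at most 1. For every $\theta^*\in\mathcal U$, the numbers $r_t=g_t^{\mathrm T}(z_t-\theta^*)$ satisfy

$$\sum_{t\le T}r_t\le20\lceil\sqrt p\rceil+2\sum_{t\le T}\max\{-r_t,0\}.\tag{19}$$

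Let $\theta^*$ minimize the objective $\Phi$. Put $\xi=1/T$, $a=\xi/(3\sqrt p)$ and $\delta=a\xi/p$. In round $t$, draw $w_t$ uniformly from $(1-\xi)z_t+[-a,a]^p$. The points $w_t\pm\delta e_i$ are interior to $\mathcal U$, and $\|w_t-z_t\|\le2\xi$.

Hold each of $w_t,w_t+\delta e_1,\dots,w_t+\delta e_p$ until (10) guarantees a cost error of at most $S\delta\xi/p$. This takes at most $C\Lambda(T)$ steps per point. Let $\hat s_t$ be the vector of measured forward difference quotients, and let $g_t$ be the projection of $\hat s_t/(2S)$ onto $\mathcal U$.

Take $s_t\in\partial\Phi(w_t)$. Its $i$th coordinate lies between the exact backward and forward quotients $d_i^-$ and $d_i^+$. As functions of the $i$th coordinate of $w_t$, these quotients are bounded by $2S$ and are translates of each other by $\delta$. Integrating over that coordinate gives $\mathbb E(d_i^+-d_i^-)\le2S\delta/a$. Adding the measurement errors, we obtain $\mathbb E\|2Sg_t-s_t\|\le4S\xi$.

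By convexity, $2Sr_t\ge\Phi(w_t)-\Phi(\theta^*)-e_t$, where $e_t=4S\xi+2\|2Sg_t-s_t\|$ has mean at most $12S\xi$. Then (19) gives

$$\sum_{t\le T}\mathbb E\big[\Phi(w_t)-\Phi(\theta^*)\big]\le40S\lceil\sqrt p\rceil+3\sum_{t\le T}\mathbb Ee_t\le CS\sqrt p.$$

Each round lasts at most $Cp\Lambda(T)$ steps, and each of its inputs costs at most $2S\delta\le2S/T$ more than $w_t$. At most $T$ rounds start by time $T$, and the claim follows. ∎

## References

[1] X. Luo, C. Fang, J. He, C. Zhao, and D. Paccagnan, "Model-free false data injection attack in networked control systems: A feedback optimization approach," arXiv:2212.07633, 2022.

[2] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," arXiv:2006.10820, 2020.

[3] Z. He, S. Bolognani, J. He, F. Dörfler, and X. Guan, "Model-free nonlinear feedback optimization," arXiv:2201.02395, 2022.

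[4] A. Mehrnoosh and G. Bianchin, "Two-point random gradient-free methods for model-free feedback optimization," arXiv:2509.11666, 2025.

[5] Z. He, S. Bolognani, M. Muehlebach, and F. Dörfler, "Gray-box nonlinear feedback optimization," arXiv:2404.04355, 2024.

[6] X. Jiang, L. Liu, and G. Feng, "Projection-free bandit online optimization for multi-agent systems with dynamic regret," arXiv:2608.30159, 2026.

[7] G. Robert and G. Bianchin, "Direct search methods for online nonconvex optimization under inexact bandit feedback," arXiv:2608.08979, 2026.

[8] C.-F. Pai, X. Shang, J. Qian, and Y. Zheng, "Online tracking with predictions for nonlinear systems with Koopman linear embedding," arXiv:2603.07395, 2026.

[9] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," arXiv:1605.00125, 2016.

[10] D. Davar and G. N. Grapiglia, "TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization," arXiv:2410.09165, 2024.

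[11] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, "Safe grid search with optimal complexity," arXiv:1810.05471, 2018.

[12] S. Pan, A. Castellano, Z. Shen, and E. Mallada, "Memory-computation tradeoffs in semi amortized parametric optimization," arXiv:2607.20769, 2026.

[13] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

[14] S. Sakaue, "Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization," arXiv:2611.27572, 2026.

[15] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

[16] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

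[17] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[18] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
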